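# On the Size of Nonzero Multipliers in Nonlipschitz Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fuzzy multiplier rule of Ngai and Théra provides multipliers which are all nonzero. We determine how far from zero they can be kept, at accuracy $\epsilon$, for problems in Asplund spaces with a closed constraint set and data having a concave modulus of continuity $\omega$. Up to constant factors inside and outside $\omega^{-1}$, the worst-case size of the smallest multiplier is $\omega^{-1}(\epsilon)$ if all equality constraints are $1$-Lipschitz, and $\omega^{-1}(\epsilon^2)/\epsilon$ if one exception is allowed. With two exceptions and any nonlipschitz modulus, no lower bound exists: for a single problem in $\mathbb R^6$ with differentiable data, the smallest multiplier can be forced to zero at any prescribed speed.

**Key words.** Fuzzy multiplier rule, Fréchet subdifferential, modulus of continuity, equality constraint, Asplund space.

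**AMS subject classifications.** 49J52, 90C30, 90C46

## 1. Introduction

Let $X$ be an Asplund space with closed unit ball $B_X$, let $C\subset X$ be closed, and let $f_0,\dots,f_n$ be real functions on $X$. We study a local solution $\bar x$ of

$$(\mathfrak P)\qquad \min f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0\ \ (1\le i\le m),\quad f_i(x)=0\ \ (m<i\le n),\quad x\in C.$$

Call $\mu\in\mathbb R^{n+1}$ an *$\epsilon$-multiplier* if $\mu_0,\dots,\mu_m\ge0$, $\sum_i|\mu_i|=1$, and

$$0\in\sum_{i=0}^n\partial^F(\mu_if_i)(x_i)+N^F(C,x_{n+1})+\epsilon B_{X^*}\tag{1.1}$$

for some $x_0,\dots,x_{n+1}\in\bar x+\epsilon B_X$ with $x_{n+1}\in C$ and $|f_i(x_i)-f_i(\bar x)|\le\epsilon$ for $i\le n$.

Borwein, Treiman and Zhu [1] obtained a rule of this type in reflexive spaces, with a weak\* neighbourhood in place of $\epsilon B_{X^*}$. Ngai and Théra [8] extended it to Asplund spaces and showed that *every* $\mu_i$ can be taken nonzero. Nghia [9] later gave a normal form of the rule without qualification conditions. For semicontinuous data, the norm version can fail in infinite dimensions [11]. Norm versions under additional semicontinuity assumptions are studied in [6], [7]. To our knowledge, no estimate is available for

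$$\Lambda(\epsilon):=\sup\Big\{\min_{0\le i\le n}|\mu_i|:\ \mu\text{ is an }\epsilon\text{-multiplier}\Big\}.$$

This quantity measures how far the nonvanishing statement of [8] can be strengthened.

By a *modulus* we mean a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. It is increasing, bijective and subadditive, and $\omega(t)/t$ is nonincreasing. A function $f$ *has modulus* $\omega$ if $|f(x)-f(y)|\le\omega(\|x-y\|)$ for all $x,y$. Let $\mathcal P_k(\omega)$ be the class of problems $(\mathfrak P)$, each with a feasible point $\bar x$, such that:

- all the $f_i$ have modulus $\omega$;
- all but at most $k$ of $f_{m+1},\dots,f_n$ are $1$-Lipschitz;
- $\bar x$ minimizes $f_0$ over the feasible points of $\bar x+B_X$.

We prove the following bounds for small $\epsilon$. Here $c$ is an absolute constant.

| Class | Every problem has $\Lambda(\epsilon)\ge$ | Some problem has $\Lambda(\epsilon)\le$ |
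|---|---|---|
| $\mathcal P_0(\omega)$ | $\dfrac{\omega^{-1}(\epsilon)}{32(n+1)}$ | $\omega^{-1}(3\epsilon)$ |
| $\mathcal P_1(\omega)$ | $\dfrac{\omega^{-1}(\epsilon^2/32)}{(n+1)\epsilon}$ | $\dfrac{\omega^{-1}(c\epsilon^2)}{\epsilon}$ |
| $\mathcal P_k(\omega)$, $k\ge2$, with $\omega'(0+)=\infty$ | no positive bound | any prescribed positive nondecreasing $\theta(\epsilon)$ |

For Hölder data, $\omega(t)=t+t^a$ with $0<a<1$, the sharp rates in the first two classes are therefore $\epsilon^{1/a}$ and $\epsilon^{2/a-1}$.

The examples in the first and third rows do not depend on $\epsilon$. The one in the second row does, so it proves sharpness in the worst case over the class. The last two examples use a nonconvex set $C$. We do not claim that the dependence on $n$ is optimal.

Section 2 contains the calculus that we need, and Section 3 the two lower bounds. Section 4 shows that these bounds are sharp. The final section treats two nonlipschitz equality constraints.

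## 2. Fuzzy calculus for Lipschitz envelopes

For $f$ finite at $x$, the Fréchet subdifferential $\partial^Ff(x)$ consists of the $a\in X^*$ with $f(x+v)\ge f(x)+\langle a,v\rangle-o(\|v\|)$. The cone $N^F(C,x)$ is the Fréchet subdifferential at $x$ of the indicator function of $C$. We call $v$ *tangent* to $C$ at $x$ if $C$ contains points $x+tv+o(t)$ as $t\downarrow0$. In that case

$$\langle\nu,v\rangle\le0\quad\text{for all }\nu\in N^F(C,x).\tag{2.1}$$

A point $u\in D$ is *$\gamma$-critical for $g$ on $D$* if it is a local minimizer of $g+\gamma\|\cdot-u\|$ on $D$. We use Ekeland's principle [4] in the following form.

**(E)** *If $g$ is continuous and bounded below on a closed set $D$, $x\in D$ and $\gamma>0$, then some $u\in D$ satisfies $g(u)+\gamma\|u-x\|\le g(x)$ and minimizes $g+\gamma\|\cdot-u\|$ on $D$.*

**Proposition 2.1.** (Fabian [5]) *Let $X$ be Asplund. Let $g_0:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $u$, and let $g_1,\dots,g_N$ be Lipschitz near $u$. If $u$ is a local minimizer of $\sum_jg_j$, then for every $\tau>0$ there are $u_j\in u+\tau B_X$ and $a_j\in\partial^Fg_j(u_j)$ with $\|\sum_ja_j\|\le\tau$.*

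Together with (E), this shows that a continuous function on $X$ has Fréchet subgradients on a dense set.

Fix a modulus $\omega$. Given $\eta>0$, put

$$\rho:=\omega^{-1}(\eta)\le\eta,\qquad L:=\frac{2\eta}{\rho}\ge2,\qquad \widehat f(x):=\inf_{y\in X}\{f(y)+L\|x-y\|\}.\tag{2.2}$$

Thus $\widehat f$ is the classical Pasch–Hausdorff envelope of $f$. The next two lemmas use standard arguments, which we include to keep track of the constants.

**Lemma 2.2.** *Let $f$ have modulus $\omega$ on an Asplund space $X$, and let $x\in X$.*

*(i) The function $\widehat f$ is $L$-Lipschitz and $f-\eta\le\widehat f\le f$. If $f$ is $1$-Lipschitz, then $\widehat f=f$.*

*(ii) If $a\in\partial^F\widehat f(x)$ and $\tau>0$, there are $y\in x+2\rho B_X$ and $b\in\partial^Ff(y)$ with $\|b-a\|\le3\tau$.*

*(iii) There are $y\in x+3\rho B_X$ and $b\in\partial^Ff(y)$ with $\|b\|\le2L$.*

*Proof.* We have $\omega(t)\le\eta$ for $t\le\rho$, and $\omega(t)\le Lt/2$ for $t\ge\rho$. This gives $f-\eta\le\widehat f$. The rest of (i) is immediate.

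For (ii), take $r\in(0,\rho)$ such that $\tau r<\eta$ and
$$\widehat f(x+v)\ge\widehat f(x)+\langle a,v\rangle-\tau\|v\|\quad\text{for }v\in rB_X.$$
Choose $y_0$ with $f(y_0)+L\|x-y_0\|\le\widehat f(x)+\tau r/2$. Then $\|x-y_0\|<\rho$, since otherwise the left side would be at least $f(x)+\eta$.

Put $g(v):=f(y_0+v)-\langle a,v\rangle+\tau\|v\|$. Since $\widehat f(x+v)\le f(y_0+v)+L\|x-y_0\|$, we have $g\ge g(0)-\tau r/2$ on $rB_X$. By (E), $g$ has a $\tau$-critical point on $X$ of norm at most $r/2$. Proposition 2.1 now gives $y$ and $b$.

For (iii), apply (ii) at a point of $x+\rho B_X$ where $\widehat f$ has a Fréchet subgradient. □

**Lemma 2.3.** *Let $X$ be Asplund and let $\emptyset\ne J\subset I$ be finite sets. For $i\in I$, let $h_i$ have modulus $\omega$ and let $t_i\ge0$. Suppose that, for some constants $c_j$, the point $u$ is $\gamma$-critical on $C$ for*
$$\max_{j\in J}(\widehat h_j+c_j)+\sum_{i\in I}t_i\widehat h_i.$$
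*Then for every $\gamma'>\gamma$ there are numbers $\lambda_i\ge0$ $(i\in I)$ with sum $1$, points $x_i,x'\in u+3\rho B_X$ with $x'\in C$, and functionals $a_i\in\partial^Fh_i(x_i)$, $\nu\in N^F(C,x')$, such that*
$$\|a_i\|\le2L,\qquad\Big\|\sum_{i\in I}(\lambda_i+t_i)a_i+\nu\Big\|\le\gamma'.$$

*Proof.* Fix $\tau>0$ with $\gamma+2\tau<\gamma'$. Take $r\in(0,\rho)$ such that the minimality which defines criticality holds on $C\cap(u+rB_X)$. For $\beta>0$, the function
$$S:=\beta\log\sum_{j\in J}\exp\big((\widehat h_j+c_j)/\beta\big)$$
lies between the maximum and the maximum plus $\beta\log|J|$. Choose $\beta$ with $\beta\log|J|\le\tau r/2$. By (E), some $u'\in u+\frac r2B_X$ is $\tau$-critical on $C$ for $S+\sum_it_i\widehat h_i+\gamma\|\cdot-u\|$.

Now $S$ is a smooth function of the Lipschitz functions $\widehat h_j$, and the gradient of that smooth function lies in the unit simplex. Hence
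$$S(x)-S(u')=\sum_{j\in J}\lambda_j\big(\widehat h_j(x)-\widehat h_j(u')\big)+o(\|x-u'\|),$$
where $\lambda_j>0$ and $\sum_j\lambda_j=1$. Set $\lambda_i:=0$ for $i\notin J$. Then $u'$ is $(\gamma+2\tau)$-critical on $C$ for $\sum_i(\lambda_i+t_i)\widehat h_i$.

Apply Proposition 2.1, with $g_0$ the indicator function of $C$, and then Lemma 2.2(ii), both with sufficiently small errors. For indices with $\lambda_i+t_i=0$, take $x_i$ and $a_i$ from Lemma 2.2(iii). □

## 3. Necessary conditions with bounds on the multipliers

In this section we translate so that $\bar x=0$, and we replace $f_i$ by $f_i-f_i(0)$ for $i\le m$. This can only shrink the feasible set, and $0$ remains feasible. Thus $f_i(0)=0$ for all $i$, and Lemma 2.2(i) shows that

$$\text{no }x\in C\cap B_X\text{ satisfies both }\ \widehat f_i(x)+2\eta\le0\ \ (0\le i\le m)\ \text{ and }\ f_i(x)=0\ \ (m<i\le n).\tag{3.1}$$

As in Clarke [3], we apply (E) to a maximum function.

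**Theorem 3.1.** *For every problem in $\mathcal P_0(\omega)$ and every $\epsilon\in(0,1]$, there is an $\epsilon$-multiplier with*
$$\min_i|\mu_i|\ge\frac{\omega^{-1}(\epsilon)}{32(n+1)}.$$

*Proof.* Put $r:=\omega^{-1}(\epsilon)\le\epsilon$, $\gamma:=\epsilon/4$ and $t:=r/(16(n+1))$. Choose $\eta$ in (2.2) so small that $3\eta\le\epsilon r/16$. In particular $3\rho\le r/2$. Define
$$Q:=\max\{\widehat f_i+2\eta\ (i\le m),\ |f_i|\ (i>m)\},\qquad\Psi:=Q+t\sum_{i=0}^m\widehat f_i.$$
On $C\cap rB_X$ we have $|f_i|\le\epsilon$, and $Q>0$ by (3.1). Hence $\Psi\ge-\epsilon r/16-\eta$ on this set, while $\Psi(0)\le2\eta$. By (E), $\Psi$ has a $\gamma$-critical point $u$ on $C$ with $\|u\|\le r/2$.

Let $J$ be the set of indices at which the maximum $Q(u)$ is attained. If $i\in J$ and $i>m$, then $f_i(u)\ne0$, and we let $\sigma_i$ be its sign. Put $\sigma_i:=1$ for all other $i$, and set $h_i:=\sigma_if_i$. Near $u$, the function $\Psi$ has the form required in Lemma 2.3, with $t_i=t$ for $i\le m$ and $t_i=0$ for $i>m$.

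Apply that lemma with $\gamma'=2\gamma$. All the points it provides lie in $rB_X$. Since $\|a_i\|\le1$ for $i>m$,
$$\Big\|\sum_{i=0}^n(\lambda_i+t)a_i+\nu\Big\|\le2\gamma+nt\le\epsilon.$$
Consequently
$$\mu_i:=\frac{\sigma_i(\lambda_i+t)}{1+(n+1)t}\tag{3.2}$$
defines an $\epsilon$-multiplier, and $|\mu_i|\ge t/2$. □

Replacing a nonlipschitz equality by two envelope inequalities may create new feasible points. If there is only one such equality, its sign is locally constant on the set of these points, and it can then be treated as an objective function.

**Theorem 3.2.** *For every problem in $\mathcal P_1(\omega)$ and every $\epsilon\in(0,1]$, there is an $\epsilon$-multiplier with*
$$\min_i|\mu_i|\ge\frac{\omega^{-1}(\epsilon^2/32)}{(n+1)\epsilon}.$$
*Moreover, the element of $\partial^F(\mu_if_i)(x_i)$ in (1.1) can be taken of the form $|\mu_i|a_i$ with $\|a_i\|\le\epsilon^2/\big(8\,\omega^{-1}(\epsilon^2/32)\big)$.*

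*Proof.* Put $\eta:=\epsilon^2/32$ and $\gamma:=\epsilon/4$. We may assume that $f_i$ is $1$-Lipschitz for $m<i<n$.

We claim that there are a point $\bar u\in C$, a nonempty index set $J$, signs $\sigma_j$ (equal to $1$ for $j\le m$) and constants $c_j$ such that

$$\|\bar u\|\le\frac\epsilon2,\qquad|f_j(\bar u)|\le3\eta\ \ (j\in J),\qquad\bar u\text{ is }2\gamma\text{-critical on }C\text{ for }\max_{j\in J}\big(\widehat{\sigma_jf_j}+c_j\big).\tag{3.3}$$

Write $h:=f_n$ and define
$$Q:=\max\{\widehat f_i+2\eta\ (i\le m),\ \pm f_i\ (m<i<n)\},\qquad\Phi:=\max\{Q,\ \widehat h,\ \widehat{-h},\ 0\}.$$
If $n=m$, omit the two terms in $h$. By (3.1), only Case 1 below can then occur.

Since $\Phi\ge0$ and $\Phi(0)\le2\eta$, (E) gives a $\gamma$-critical point $u$ of $\Phi$ on $C$ with $\|u\|\le\epsilon/4$ and $\Phi(u)\le2\eta$.

*Case 1: $\Phi(u)>0$.* Keep only the terms which attain the maximum at $u$. Since $\widehat f+\widehat{-f}\le0$, each index occurs with at most one sign. These terms take a value in $(0,2\eta]$ at $u$, so the corresponding functions satisfy $|f_j(u)|\le3\eta$. Thus (3.3) holds with $\bar u=u$.

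*Case 2: $\Phi(u)=0$.* Then $u$ belongs to $D:=\{x\in C\cap B_X:Q(x)\le0\}$. By (3.1), $h$ has no zero in $D$. Let $\sigma$ be the sign of $h(u)$. The set
$$D':=\{x\in D:\sigma h(x)>0\}$$
is closed, and it is relatively open in $D$.

The function $G:=\widehat{\sigma h}$ satisfies $G\ge-\eta$ on $D'$, and $G(u)\le0$. By (E), there is $v\in D'$ with $\|v-u\|\le\epsilon/8$ and $G(v)\le0$ which minimizes $G+\gamma\|\cdot-v\|$ on $D'$. In particular $|h(v)|\le\eta$.

Choose $r\in(0,\rho)$ with $D\cap(v+rB_X)\subset D'$, and note that $v+rB_X\subset\frac\epsilon2B_X$. The function
$$\Gamma(x):=\max\Big\{Q(x),\ G(x)-G(v)+\gamma\|x-v\|+\frac{\gamma r}2\Big\}$$
is positive on $C\cap(v+rB_X)$, and $\Gamma(v)=\gamma r/2\le\eta$. By (E), it has a $\gamma$-critical point $\bar u$ on $C$ with $\|\bar u-v\|\le r/2$ and $0<\Gamma(\bar u)\le\eta$.

Replace $\|x-v\|$ in $\Gamma$ by the constant $\|\bar u-v\|$. Then $\bar u$ is $2\gamma$-critical for the resulting maximum. Also $|h(\bar u)|\le\eta+\omega(r)\le2\eta$. Keeping only the active terms, as in Case 1, we obtain (3.3). The claim is proved.

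Apply Lemma 2.3 to (3.3), with $I=J$ and all $t_j=0$. We obtain $\lambda_j$, $x_j$, $a_j\in\partial^F(\sigma_jf_j)(x_j)$ and $\nu\in N^F(C,x')$ with
$$\|a_j\|\le2L,\qquad\Big\|\sum_{j\in J}\lambda_ja_j+\nu\Big\|\le3\gamma.$$
These points have norm at most $\epsilon/2+3\rho\le\epsilon$, and $|f_j(x_j)|\le3\eta+\omega(3\rho)\le6\eta\le\epsilon$.

For $i\notin J$, put $\lambda_i:=0$ and $\sigma_i:=1$. Lemma 2.2(iii), applied at the origin, gives $x_i\in3\rho B_X$ and $a_i\in\partial^Ff_i(x_i)$ with $\|a_i\|\le2L$. Here $|f_i(x_i)|\le3\eta$. Finally, set
$$t:=\frac{\gamma}{2(n+1)L}=\frac{2\rho}{(n+1)\epsilon}.$$
Then $\|\sum_{i=0}^n(\lambda_i+t)a_i+\nu\|\le4\gamma=\epsilon$. Formula (3.2) gives an $\epsilon$-multiplier with $|\mu_i|\ge t/2$. The last assertion follows from $2L=\epsilon^2/(8\rho)$. □

## 4. Sharpness of the bounds

From now on all spaces are Euclidean. We write $e_s,e_y,\dots$ for the coordinate vectors and $\nu_s,\nu_y,\dots$ for the coordinates of a normal vector $\nu$.

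**Proposition 4.1.** *For every modulus $\omega$, there is a problem in $\mathcal P_0(\omega)$ with $X=C=\mathbb R$ and $m=n=1$ such that $\Lambda(\epsilon)\le\omega^{-1}(3\epsilon)$ for all $\epsilon>0$.*

*Proof.* Take $\bar x=0$, $f_0=0$ and $f_1(x)=\frac12\operatorname{sign}(x)\,\omega(2|x|)$. By concavity, $f_1$ has modulus $\omega$.

Suppose that $|f_1(x)|\le\epsilon$ and $a\in\partial^Ff_1(x)$. Then $a$ is at least the left derivative of $f_1$ at $x$, so
$$a\ge\omega'_+(2|x|)\ge\frac{3\epsilon-\omega(2|x|)}{\omega^{-1}(3\epsilon)-2|x|}\ge\frac{\epsilon}{\omega^{-1}(3\epsilon)}.$$
If $\mu_1>0$, then (1.1) requires $\mu_1a\le\epsilon$ for some such $a$. □

The remaining two examples are built from one function of two variables.

**Lemma 4.2.** *There are a $C^\infty$ function $\Theta(Y,P)$ on $\mathbb R^2$ and a constant $K\ge1$ with the following properties.*

*(i) $\Theta(Y,P)=Y-2P$ for $|Y|\le3$ and $|P|\le1$.*

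*(ii) $\Theta_Y\ge0$ everywhere, and $\Theta_Y\ge\frac12$ wherever $\Theta_P\ne0$.*

*(iii) $|\Theta|$, $\|\nabla\Theta\|$ and $|Y\Theta_Y+P\Theta_P|$ are bounded by $K$.*

*(iv) If $\omega$ is a modulus, $\delta>0$ and $0<M\le\omega(\delta)/(4K\delta)$, then $H(y,p):=M\delta\,\Theta(y/\delta,p/\delta)$ satisfies $|H(u)-H(u')|\le\frac12\omega(\|u-u'\|)$.*

*Proof.* Choose smooth functions $\varphi,\chi,\psi$ on $\mathbb R$ as follows:

- $\varphi(P)=P$ on $[-1,1]$, $|\varphi|\le2$, and $\varphi'$ has compact support;
- $\chi=1$ on $[-3,3]$, $\chi=0$ outside $[-30,30]$, and $|\chi'|\le1/8$;
- $\psi(Y)=Y$ on $[-30,30]$, and $\psi'\ge0$ has compact support.

Set $\Theta(Y,P):=\psi(Y)-2\chi(Y)\varphi(P)$. Properties (i) and (iii) are clear. For $|Y|\le30$ we have $\Theta_Y\ge1/2$. Elsewhere $\Theta_P=0$ and $\Theta_Y=\psi'\ge0$. This proves (ii). For (iv), put $t=\|u-u'\|$. Then
$$|H(u)-H(u')|\le\tfrac14\omega(\delta)\min\{t/\delta,2\}\le\tfrac12\omega(t).\qquad\square$$

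By (ii), any gradient of $H$ with a nonzero $p$-coordinate has $y$-coordinate at least $M/2$. We shall choose $C$ so that (1.1) has to use such a gradient, against a normal vector whose $y$-coordinate stays bounded.

**Theorem 4.3.** *For every modulus $\omega$ and every $\epsilon\in(0,1/(400K)]$, there is a problem in $\mathcal P_1(\omega)$ with $X=\mathbb R^4$, $m=0$, $n=1$ and a linear objective, such that every $\epsilon$-multiplier satisfies*
$$|\mu_1|\le\frac{\omega^{-1}(200K\epsilon^2)}{\epsilon}.$$

*Proof.* Put
$$\kappa:=10\epsilon,\qquad\delta:=\omega^{-1}(200K\epsilon^2),\qquad M:=\frac{50\epsilon^2}{\delta}=\frac{\omega(\delta)}{4K\delta}\ge\frac1{4K}.$$
Thus $\kappa/M\le1/10$. For $x=(s,z,y,p)$, write $q:=y-p+\kappa z/M$, and define
$$f_0(x):=s,\qquad f_1(x):=\kappa z+M\delta\,\Theta(y/\delta,p/\delta),$$
$$C:=\big\{x:\ |z|\le2\epsilon,\ \ |p|\le\delta,\ \text{ and }\ \big(|y-2p|\ge\delta/2\ \text{ or }\ s\ge-\kappa|q|\big)\big\}.$$
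The set $C$ is closed, and both functions have modulus $\omega$ by Lemma 4.2(iv). On $C$ we have $\kappa|z|/M\le2\delta/5$.

At a feasible point, $|\Theta(y/\delta,p/\delta)|\le2/5$. By Lemma 4.2(i) and (ii), this forces $|y-2p|<\delta/2$ and $y-2p=-\kappa z/M$. Hence $q=p$ and $s\ge-\kappa\delta$. So $\bar x:=(-\kappa\delta,0,2\delta,\delta)$ is a global solution.

Let $\mu$ be an $\epsilon$-multiplier. Then
$$\|\mu_0e_s+\mu_1\nabla f_1(x_1)+\nu\|\le\epsilon\tag{4.1}$$
for some $x_1$ and some $\nu\in N^F(C,x)$, where $x=(s,z,y,p)$ has $|z|\le\epsilon$. In particular,
$$|\mu_0+\nu_s|\le\epsilon,\qquad|\kappa\mu_1+\nu_z|\le\epsilon.\tag{4.2}$$
If $|y-2p|\ge\delta/2$, then $\pm e_s$ and $\pm e_z$ are tangent to $C$ at $x$, so $\nu_s=\nu_z=0$. By (4.2), $\mu_0+|\mu_1|\le\epsilon+1/10<1$, which is impossible.

Hence $|y-2p|<\delta/2$. It follows that $q>0$ if $p=\delta$, and $q<0$ if $p=-\delta$. In every case we can therefore move $p$ within $[-\delta,\delta]$, in some direction $\tau\in\{-1,1\}$, so that $|q|$ increases at unit speed. Thus the vectors
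$$\pm e_y+\kappa e_s,\qquad\pm e_z+\frac{\kappa^2}Me_s,\qquad\tau e_p-\kappa e_s$$
are tangent to $C$ at $x$. Since $|\nu_s|\le2$, (2.1) gives
$$|\nu_y|\le2\kappa,\qquad|\nu_z|\le\kappa/5,\qquad|\nu_p|\ge-\kappa\nu_s.$$
By (4.2), $|\mu_1|\le3/10$. Hence $\mu_0\ge7/10$ and $|\nu_p|\ge\kappa(\mu_0-\epsilon)>\epsilon$.

The $p$-coordinate of (4.1) now shows that $\partial_pf_1(x_1)\ne0$, so $\partial_yf_1(x_1)\ge M/2$. The $y$-coordinate then gives $|\mu_1|M/2\le21\epsilon$. Therefore $|\mu_1|\le42\epsilon/M\le\delta/\epsilon$. □

## 5. Two nonlipschitz equality constraints

With two exceptional constraints, neither conclusion of Theorem 3.2 has an analogue, even if the residual in (1.1) is allowed to stay at a fixed level.

**Theorem 5.1.** *Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$, and let $\theta:(0,1]\to(0,\infty)$ be nondecreasing. There are a closed set $C\subset\mathbb R^6$, a linear function $f_0$ and everywhere Fréchet differentiable functions $f_1,f_2$, all three with modulus $\omega$, such that:*

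*(i) The origin is a global minimizer of $f_0$ on $\{x\in C:f_1(x)=f_2(x)=0\}$.*

*(ii) Let $\epsilon\in(0,1]$, $\|x_1\|,\|x_2\|\le\epsilon$, $x\in C$ and $\nu\in N^F(C,x)$. If $\mu_0\ge0$, $\mu_0+|\mu_1|+|\mu_2|=1$ and*
$$\|\mu_0\nabla f_0+\mu_1\nabla f_1(x_1)+\mu_2\nabla f_2(x_2)+\nu\|\le\frac1{200},\tag{5.1}$$
*then some $i\in\{1,2\}$ satisfies*
$$|\mu_i|\le\theta(\epsilon)\qquad\text{and}\qquad\|\nabla f_i(x_i)\|\ge1/\theta(\epsilon).$$

*In particular, this problem belongs to $\mathcal P_2(\omega)$, and $\Lambda(\epsilon)\le\theta(\epsilon)$ for all $\epsilon\in(0,1/200]$.*

We first construct the data and establish two lemmas. Put $\alpha:=1/100$. Choose a smooth function $M:(-\infty,0)\to[100,\infty)$, constant on $(-\infty,-2]$, such that
$$M(s)\ge4/\theta(|s|)\quad\text{for }-1\le s<0.\tag{5.2}$$
Next choose a nonincreasing function $\delta:\mathbb R\to[0,\infty)$ which vanishes on $[0,\infty)$, is smooth and positive on $(-\infty,0)$, and satisfies there
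$$KM\delta\le s^2,\qquad K\big(|M'|\delta+2M|\delta'|\big)\le\alpha,\qquad4KM\le\frac{\omega(\delta)}\delta.\tag{5.3}$$

Such a function exists. Indeed, since $\omega(t)/t\to\infty$, there is a positive nondecreasing function $b$ on $(0,\infty)$ such that (5.3) holds at $s=-t$ whenever $\delta(s)+|\delta'(s)|\le b(t)$. Take a smooth function $\beta$ with $0<\beta(t)\le b(t)e^{-t}/2$, and set $\delta(-t):=\int_0^t\beta$. Note that (5.3) makes $\delta$ $\alpha$-Lipschitz on $\mathbb R$, with $\delta(s)\le s^2$.

Write $x=(s,w,y_1,p_1,y_2,p_2)$. Define
$$H(s,y,p):=\begin{cases}M(s)\delta(s)\,\Theta\big(y/\delta(s),\,p/\delta(s)\big)&\text{if }s<0,\\0&\text{if }s\ge0,\end{cases}$$
$$F_0(x):=s,\qquad F_i(x):=w+y_i+H(s,y_i,p_i)\quad(i=1,2),$$
and let $f_i:=F_i/2$ for $i=0,1,2$. Finally, with
$$W:=|y_1-p_1|+|y_2-p_2|,\qquad\ell_i:=y_i-2p_i,$$
define the closed set
$$C:=\Big\{x:\ \max_{i=1,2}|p_i|\le\delta(s+W)\le\max_{i=1,2}|\ell_i|,\quad4|w|\le W\Big\}.$$

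The function $H$ is smooth off $\{s=0\}$, and $|H|\le s^2$. So it is Fréchet differentiable everywhere, with zero derivative on $\{s\ge0\}$. For $s<0$,
$$\partial_sH=(M\delta)'\,\Theta-M\delta'\,(Y\Theta_Y+P\Theta_P).$$
Lemma 4.2 and (5.3) therefore give, for $i=1,2$,

$$|\partial_sF_i|\le\alpha,\qquad\partial_wF_i=1,\qquad\partial_{y_i}F_i\ge1,\tag{5.4}$$
$$\partial_{p_i}F_i(x)\ne0\ \Longrightarrow\ s<0\ \text{ and }\ \partial_{y_i}F_i(x)\ge M(s)/2.\tag{5.5}$$

By (5.4) and Lemma 4.2(iv), $F_i$ varies by at most $(\sqrt2+\alpha)t+\omega(t)/2\le2\omega(t)$ between points at distance $t$. Thus $f_0,f_1,f_2$ have modulus $\omega$.

**Lemma 5.2.** *The functions $F_1$ and $F_2$ have no common zero in $C\cap\{s<0\}$.*

*Proof.* Suppose that $x$ is such a zero. Put $d:=\delta(s)>0$ and $R:=\max_i|y_i|$. Since $\delta$ is nonincreasing, $|p_i|\le d$, and so $W\le2R+2d$.

Assume that $R\ge3d$, and take $j$ with $|y_j|=R$. By Lemma 4.2(i) and (ii), $H(s,y_j,p_j)$ has the sign of $y_j$. Hence $F_j(x)=0$ gives $|w|\ge R$. This contradicts $|w|\le W/4\le2R/3$.

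Thus $R<3d$, $W\le8d$ and $|w|\le2d$. As $\delta$ is $\alpha$-Lipschitz, some $j$ satisfies $|\ell_j|\ge\delta(s+W)\ge d/2$. By Lemma 4.2(i),
$$|F_j(x)|=|w+y_j+M(s)\ell_j|\ge50d-5d>0,$$
a contradiction. □

**Lemma 5.3.** *Let $x\in C$ and $\nu\in N^F(C,x)$. Then either*

*(a) $\nu_s\ge0$, and $|\nu_{y_i}|\le|\nu_s|+\frac14|\nu_w|$ for both $i=1,2$,*

*or*

*(b) for some $i\in\{1,2\}$, $\ |\nu_{y_i}|\le|\nu_s|+\frac14|\nu_w|\ $ and $\ |\nu_{p_i}|\ge\frac14|\nu_w|-\nu_s$.*

*Proof.* Put $d:=\delta(s+W)$. Call $i$ *free* if the inequality $\max_j|\ell_j|\ge d$, with $d$ held fixed, survives all small changes of $(y_i,p_i)$.

Let $i$ be free. Moving $y_i$ by $\pm t$ changes $W$ by $c_\pm t$ for small $t>0$, where $|c_\pm|=1$. Along the direction
$$\pm e_{y_i}-c_\pm e_s-\tfrac14\operatorname{sign}(w)\,e_w\qquad(\operatorname{sign}0:=0),$$
the quantity $s+W$ stays constant and the inequality $4|w|\le W$ is preserved. These two directions are therefore tangent, and (2.1) gives
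$$|\nu_{y_i}|\le|\nu_s|+\tfrac14|\nu_w|\quad\text{for every free }i.\tag{5.6}$$

*Case 1: $\max_j|\ell_j|>d$.* Both indices are free. The vector $-e_s$ is tangent because $\delta$ is continuous and nonincreasing. So (a) holds.

*Case 2: $\max_j|\ell_j|=d=0$.* Both indices are again free, and $x=se_s$ with $s\ge0$. For $t>0$, the point $x-te_s+\delta(s-t)e_{y_1}$ lies in $C$, and $\delta(s-t)\le t^2$. So $-e_s$ is tangent and (a) holds.

*Case 3: $|\ell_j|=d>0$ for an index $j$ attaining the maximum.* The other index $i$ is free, and $|\ell_i|\le d$. We can move $p_i$ within $[-d,d]$, in some direction $\tau\in\{-1,1\}$, so that $|y_i-p_i|$ increases at unit speed. This is clear if $|p_i|<d$. If $p_i=d$, then $|\ell_i|\le d$ gives $y_i\ge p_i$, and we take $\tau=-1$. The case $p_i=-d$ is symmetric.

Consequently both vectors $\tau e_{p_i}-e_s\pm\frac14e_w$ are tangent. By (2.1), $|\nu_{p_i}|\ge\frac14|\nu_w|-\nu_s$. Together with (5.6), this is (b). □

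*Proof of Theorem 5.1.* The origin is feasible, so (i) follows from Lemma 5.2.

For (ii), multiply (5.1) by $2$ and rename $2\nu$ as $\nu$. This gives
$$\|\mu_0e_s+\mu_1\nabla F_1(x_1)+\mu_2\nabla F_2(x_2)+\nu\|\le\alpha.$$
Reading off coordinates and using (5.4), we get

$$|\mu_0+\nu_s|\le2\alpha,\qquad|\mu_1+\mu_2+\nu_w|\le\alpha,\tag{5.7}$$
$$|\mu_i|\le|\mu_i|\,\partial_{y_i}F_i(x_i)\le|\nu_{y_i}|+\alpha,\qquad|\mu_i\,\partial_{p_i}F_i(x_i)+\nu_{p_i}|\le\alpha\qquad(i=1,2).\tag{5.8}$$

Suppose that $\nu$ satisfies (a) of Lemma 5.3. By (5.7), $\mu_0\le2\alpha$ and $0\le\nu_s\le2\alpha$. With $S:=|\mu_1|+|\mu_2|$, (5.7) and (5.8) give
$$S\le2\Big(2\alpha+\frac{S+\alpha}4+\alpha\Big),$$
so $S\le13\alpha$. Then $1=\mu_0+S\le15\alpha$, which is false.

Hence (b) holds for some $i$. Let $j$ be the other index, and suppose that $\partial_{p_i}F_i(x_i)=0$. Then $|\nu_{p_i}|\le\alpha$, so (b) and (5.7) yield
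$$\mu_0+\tfrac14|\nu_w|\le3\alpha,\qquad|\nu_{y_i}|\le\mu_0+2\alpha+\tfrac14|\nu_w|\le5\alpha.$$
By (5.8), $|\mu_i|\le6\alpha$. By (5.7), $|\mu_j|\le|\mu_i|+|\nu_w|+\alpha\le19\alpha$. Thus $1\le28\alpha$, which is again false.

Therefore $\partial_{p_i}F_i(x_i)\ne0$. By (5.5), the first coordinate $s_i$ of $x_i$ lies in $[-\epsilon,0)$, and by (5.2),
$$\partial_{y_i}F_i(x_i)\ge\frac{M(s_i)}2\ge\frac2{\theta(\epsilon)}.$$
This gives $\|\nabla f_i(x_i)\|\ge1/\theta(\epsilon)$. On the other hand, (b) and (5.7) imply $|\nu_{y_i}|+\alpha\le2$. So (5.8) gives $|\mu_i|\le\theta(\epsilon)$. □

In $\mathbb R^6$, a ball about the origin is a weak\* neighbourhood. Theorem 5.1 therefore applies directly to the rule of [8, Theorem 3.2 of the report]. Taking $\omega(t)=t+t\log(1+1/t)$, we see that the nonvanishing of the multipliers in that rule admits no quantitative version, even for differentiable data which are locally Hölder of every exponent below $1$.

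The proof also shows that (5.1) cannot hold with $x_1=x_2=0$. That derivatives at a single point can be incompatible with limits of normals is already known from Bressan's example [2] and its use by Sussmann [10]. Theorem 5.1 concerns the gradients at all nearby points, for which the rule of [8] does hold.
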